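# Minimum cost source location in directed graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A $(k,l)$-source of an edge-capacitated digraph on $n$ nodes is a set of nodes that can send a flow of value $k$ to each other node and receive a flow of value $l$ from it. Ito et al. characterized the smallest size of such a set, and Bárász, Becker and Frank computed it in strongly polynomial time. With node costs the problem is NP-hard, and the best earlier guarantee known to us is logarithmic in $n(k+l)$.

We show that the problem splits into independent polymatroid covering problems of rank at most $K=\max\{k,l\}$, and that relative errors made in the parts do not accumulate. As a result, at no more than the optimal cost, every node can be given a $1-1/e$ fraction of both demands in polynomial time. More generally, for $0<\alpha\le 1/e$, the fraction $1-\alpha$ is obtained at $\ln(1/\alpha)$ times the optimal cost. For integer capacities and demands we also get a $(1+\ln K)$-approximation and a randomized exact algorithm with running time $2^{O(K)}n^{O(1)}$. The exponential factor is $2^K$ for polynomially bounded integer costs. The trade-off and the leading term $\ln K$ are best possible unless P = NP, and the base $2$ is best possible under the Set Cover Conjecture.

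## 1 Introduction

Let $D=(V,A)$ be a digraph on $n$ nodes with non-negative edge capacities, and let $k,l\ge 0$ be demands with $K:=\max\{k,l\}>0$. A nonempty set $R\subseteq V$ is a **$(k,l)$-source** if, for each $v\in V-R$ separately, there is a flow of value $k$ from $R$ to $v$ and a flow of value $l$ from $v$ to $R$.

Write $\varrho(X)$ and $\delta(X)$ for the total capacity entering and leaving $X$. A nonempty set $X$ is **in-deficient** if $\varrho(X)<k$, **out-deficient** if $\delta(X)<l$, and **deficient** in either case. We allow $X=V$, which is always deficient. By the max-flow min-cut theorem, the $(k,l)$-sources are exactly the sets that meet every deficient set.

The case in which all nodes cost the same is well understood.

**Theorem 1.1** ([16], [2]). *A smallest $(k,l)$-source has as many nodes as a largest family of disjoint minimal deficient sets has members. Both can be found in strongly polynomial time.*

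The equality is due to Ito et al. [16] and the algorithm to Bárász, Becker and Frank [2]. Another polynomial algorithm was given by van den Heuvel and Johnson [15].

We study the problem with an arbitrary cost function $w:V\to\mathbb R_+$. Let $\mathrm{opt}$ denote the minimum cost of a $(k,l)$-source. For undirected graphs it can be computed in polynomial time [1], but for digraphs this is NP-hard [16]. For integer data, greedy covering gives an approximation ratio logarithmic in the total demand $n(k+l)$ [3, 21]. Kortsarz and Nutov [18] obtained ratios independent of $n$ for undirected graphs, while their table of known results retains the logarithmic bound for the present problem. We know of no earlier ratio independent of $n$ for digraphs, nor of a polynomial exact algorithm for all fixed $k$ and $l$.

The logarithm has a clear origin. Each of the $2n$ demands is a submodular covering constraint, and general methods pay for the number of constraints even when these are to be met only approximately [6, 19]. If the demand may be $0$ at some nodes and $1$ at others, a loss of order $\log n$ is unavoidable in digraphs unless P = NP [18]. Our main structural result shows that uniform demands behave differently.

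A **polymatroid function** on $W$ is a non-decreasing submodular function $r$ with $r(\emptyset)=0$. Its **rank** is $r(W)$, and a set $S\subseteq W$ is **spanning** if $r(S)=r(W)$.

**Theorem 1.2.** *For every $0\le\alpha<1$ one can compute in polynomial time pairwise disjoint sets $W_1,\dots,W_t\subseteq V$, with polymatroid functions $r_i$ on $W_i$ of rank in $(0,K]$, such that:*

*(i) if $R$ is a $(k,l)$-source, then $R\cap W_i$ is spanning for every $i$;*

*(ii) if $r_i(R\cap W_i)\ge(1-\alpha)\,r_i(W_i)$ for every $i$, then $R$ is a $((1-\alpha)k,(1-\alpha)l)$-source.*

*A value of $r_i$ can be found by at most $n$ minimum cut computations. If the capacities and demands are integers, so are these values.*

For $\alpha=0$ this describes all $(k,l)$-sources. For $\alpha>0$ it yields the following trade-off between cost and connectivity, in which neither $n$ nor $K$ appears.

**Theorem 1.3.** *For every $0<\alpha\le 1/e$, a $((1-\alpha)k,(1-\alpha)l)$-source of cost at most $\ln(1/\alpha)\cdot\mathrm{opt}$ can be found deterministically in polynomial time.*

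At $\alpha=1/e$ the cost does not exceed the optimum. This gives a $(1-1/e)$-approximation for the weighted form of the inverse problem discussed at the end of [2], where a budget is given and the connectivity is to be maximized (Corollary 4.2). When the demands must be met in full, we obtain the following. Here $H(K)=1+\frac12+\dots+\frac1K\le 1+\ln K$.

**Theorem 1.4.** *Suppose that the capacities and demands are integers.*

*(a) A $(k,l)$-source of cost at most $H(K)\cdot\mathrm{opt}$ can be found in polynomial time.*

*(b) A cheapest $(k,l)$-source can be found deterministically in time $n^{K+O(1)}$.*

*(c) A randomized algorithm finds a cheapest $(k,l)$-source with probability at least $1/2$ in time $2^{O(K)}n^{O(1)}$. If the costs are integers not exceeding $M\ge1$, time $2^K(nKM)^{O(1)}$ suffices.*

These are the guarantees familiar from set cover on $K$ elements, which is a special case. Section 6 uses that special case to show that Theorem 1.3, the leading term in (a), and the base $2$ in (c) cannot be improved under standard assumptions.

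Several of our tools are classical. The sets $W_i$ come from the Dilworth truncation [14, 20]. The same maximization over subpartitions underlies connectivity augmentation [13], and Bernáth and Pap [4] studied it in connection with solid sets. Inside one set $W_i$ we adapt known greedy and algebraic methods, credited where they are used. The contributions of this paper are the error bound of Theorem 2.2, the separation of the two directions in Lemma 3.2, and the resulting reduction to problems of rank at most $K$.

### 1.1 Further notation and notions

For a function $z$ on nodes we write $z(X)=\sum_{v\in X}z(v)$. A **subpartition** of $Z$ is a possibly empty family of disjoint nonempty subsets of $Z$. A function $p$ on the nonempty subsets of a set is **intersecting supermodular** if
$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)\qquad\text{whenever } X\cap Y\ne\emptyset .$$
Both $k-\varrho$ and $l-\delta$ have this property.

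Loops are deleted and parallel edges are merged at the outset. Running times count arithmetic operations and comparisons. All data are rational, except that $\alpha=1/e$ is allowed. This number is only compared with rationals, and such a comparison can be made in polynomial time from the continued fraction of $e$.

## 2 Blocks of a supermodular function

Let $p$ be intersecting supermodular on a finite set $U$. For $Z\subseteq U$ put
$$P(Z):=\max\Big\{\sum_{X\in\mathcal X}p(X):\ \mathcal X\text{ a subpartition of }Z\Big\}.$$
Clearly $P$ is non-negative and non-decreasing. Also, $P(Z)=0$ exactly when $p(X)\le0$ for all nonempty $X\subseteq Z$.

### 2.1 Computing the blocks

The next algorithm and lemma are standard (see [14, 22]). We give the proof because the vector $z$ is needed again in Section 5.

**Algorithm for computing the blocks.**

INPUT: The function $p$ and an ordering $v_1,\dots,v_h$ of $U$. Put $U_i=\{v_1,\dots,v_i\}$.
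OUTPUT: A vector $z$ and a subpartition $\mathcal W$ of $U$.

**(B1)** For $i=1,\dots,h$, find a set $X_i$ maximizing $p(X)-z(X-v_i)$ over $v_i\in X\subseteq U_i$. If the maximum is positive, let $z(v_i)$ be this value and record $X_i$. Otherwise let $z(v_i):=0$.

**(B2)** As long as two recorded sets intersect, replace them by their union. Let $\mathcal W$ be the resulting family.

**Lemma 2.1.** *(a) We have $z\ge0$, $z(X)\ge p(X)$ for all nonempty $X\subseteq U$, and $z(U_i)=P(U_i)$ for all $i$. If $p$ is integer-valued, so is $z$.*

*(b) Every $W\in\mathcal W$ has $p(W)>0$, and $\sum_{W\in\mathcal W}p(W)=P(U)$.*

*(c) $P$ is supermodular on all pairs of subsets.*

*Proof.* Non-negativity and integrality are immediate. The inequality $z(X)\ge p(X)$ is enforced at the last element of $X$. Hence $z(Z)\ge P(Z)$ for every $Z$.

Call $X$ tight if $z(X)=p(X)$. For intersecting tight sets $X,Y$,
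$$z(X)+z(Y)\le p(X\cap Y)+p(X\cup Y)\le z(X\cap Y)+z(X\cup Y)=z(X)+z(Y),$$
so $X\cup Y$ is tight. The recorded sets are tight and have positive $z$-value. Merging those recorded in the first $i$ steps therefore gives a subpartition of $U_i$ into tight sets of positive value. It covers every node of $U_i$ at which $z$ is positive, so $z(U_i)\le P(U_i)$. This proves (a) and (b).

For (c), choose an ordering in which $X\cap Y$ and $X\cup Y$ are initial segments. Then
$$P(X)+P(Y)\le z(X)+z(Y)=z(X\cap Y)+z(X\cup Y)=P(X\cap Y)+P(X\cup Y).\quad\bullet$$

For $p=k-\varrho$, each step of (B1) is one minimum cut computation. Merge $V-U_i$ into a new node $s$, add an edge $su$ of capacity $z(u)$ for each $u\in U_{i-1}$, and separate $v_i$ from $s$. The case $p=l-\delta$ is symmetric. Running the algorithm on $Z$ evaluates $P(Z)$.

We call the members of $\mathcal W$ the **blocks** of $p$. Each block satisfies $P(W)=p(W)$, since a better subpartition of $W$ would improve $\mathcal W$. Define
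$$r_W(S):=P(W)-P(W-S)\qquad(S\subseteq W). \tag{1}$$
By Lemma 2.1, this is a polymatroid function of rank $p(W)$. A set is spanning exactly when it meets every $X\subseteq W$ with $p(X)>0$.

### 2.2 From the blocks to all sets

A set $X$ may meet many blocks, so one might expect the deficiencies left in them to add up. The next theorem shows that the largest deficiency nevertheless shrinks by the same factor as the deficiency within each block.

**Theorem 2.2.** *Let $0\le\alpha\le1$ and suppose that $p\le d$ everywhere. If $r_W(R\cap W)\ge(1-\alpha)\,r_W(W)$ for every block $W$, then*
$$p(X)\le\alpha d\qquad\text{for every nonempty }X\subseteq U-R.$$

*Proof.* Let $W_1,\dots,W_j$ be the blocks that meet $X$, where $j=0$ is possible. Put
$$X^*:=X\cup W_1\cup\dots\cup W_j,\qquad \sigma:=\sum_{i=1}^j p(W_i).$$
Since $X\cap W_i\subseteq W_i-R$, the hypothesis and (1) give
$$p(X\cap W_i)\le P(W_i-R)\le\alpha\,p(W_i).$$

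Add the blocks to $X$ one at a time. They are disjoint, so the set built before $W_i$ is added meets $W_i$ precisely in $X\cap W_i\neq\emptyset$. Summing the $j$ supermodular inequalities, we get
$$p(X)+\sigma\le p(X^*)+\sum_{i=1}^j p(X\cap W_i)\le p(X^*)+\alpha\sigma. \tag{2}$$

The set $X^*$ and the remaining blocks form a subpartition of $U$. By Lemma 2.1(b), this implies $p(X^*)\le\sigma$. Now (2) yields
$$p(X)\le p(X^*)-(1-\alpha)\sigma\le\alpha\,p(X^*)\le\alpha d.\quad\bullet$$

The case $\alpha=0$ reflects the known fact that an optimal partition splits a Dilworth truncation into a direct sum.

## 3 Solid sets and the two directions

The blocks of $k-\varrho$ may overlap those of $l-\delta$, and then one node can serve both systems. Solving the two problems separately on $V$ could thus lose a factor of two in cost. We remove the overlap by means of solid sets.

Following [2], a nonempty set $Z$ is **in-solid** if all its nonempty proper subsets $X$ satisfy $\varrho(X)>\varrho(Z)$. **Out-solid** sets are defined in the same way with $\delta$. A minimal deficient set is in-solid if it is in-deficient, and out-solid if it is out-deficient.

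**Theorem 3.1** ([2], Lemma 3.1, Theorem 3.3 and Section 3.1). *(a) If an in-solid set and an out-solid set intersect, then one includes the other.*

*(b) For every $Z\subseteq V$, the maximal in-solid subsets of $Z$ form a partition of $Z$, computable in strongly polynomial time. The same holds for out-solid sets.*

In [2] only proper subsets of $V$ are considered, and (b) is stated for the complement of one node. To obtain Theorems 1.1 and 3.1 in our form, add an isolated node $s$. The only minimal deficient set containing $s$ is $\{s\}$. For (b), merge $V-Z$ into $s$.

**Lemma 3.2.** *One can compute in strongly polynomial time disjoint sets $U^-,U^+\subseteq V$ such that every minimal deficient set is an in-deficient subset of $U^-$ or an out-deficient subset of $U^+$.*

*Proof.* Theorem 1.1 provides a $(k,l)$-source $Q$ and, for each $q\in Q$, a minimal deficient set $X_q$ containing $q$. Let $Q^-$ consist of those $q$ for which $X_q$ is in-deficient, and let $Q^+:=Q-Q^-$.

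Let $X$ be a minimal deficient set and let $q\in X\cap Q$. We claim that $X$ is in-deficient if and only if $X_q$ is. Otherwise one of the two is in-solid and the other is out-solid. They share $q$, so they are nested by Theorem 3.1(a). Being minimal, they are equal, a contradiction.

Every minimal deficient set meets $Q$. By the claim, the in-deficient ones meet $Q^-$ and avoid $Q^+$. The others are out-deficient, meet $Q^+$ and avoid $Q^-$.

Let $U^-$ be the union of those maximal in-solid subsets of $V-Q^+$ that meet $Q^-$. Let $U^+$ be the union of those maximal out-solid subsets of $V-Q^-$ that meet $Q^+$. Every minimal deficient set then lies where it should.

Finally, let $Z^-$ and $Z^+$ be solid sets occurring in the first and the second union, respectively. Then $Z^--Z^+$ contains a node of $Q^-$, and $Z^+-Z^-$ contains a node of $Q^+$. By Theorem 3.1(a), they are disjoint. •

The demands enter this computation only through comparisons with cut values.

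### 3.1 Computing the decomposition

**Algorithm for Theorem 1.2.**

INPUT: The capacitated digraph $D$ and the numbers $k,l,\alpha$.
OUTPUT: The sets $W_i$ and the functions $r_i$.

**(D1)** Apply Lemma 3.2 with the reduced demands $(1-\alpha)k$ and $(1-\alpha)l$ to obtain $U^-$ and $U^+$.

**(D2)** With the original demands, compute the blocks of $k-\varrho$ on $U^-$ and the blocks of $l-\delta$ on $U^+$. Here $\varrho$ and $\delta$ refer to the whole digraph.

**(D3)** Output all these blocks with their functions (1).

*Proof of Theorem 1.2.* The blocks are disjoint because $U^-$ and $U^+$ are. Their ranks lie in $(0,K]$ by Lemma 2.1(b) and the non-negativity of $\varrho$ and $\delta$. The statements on evaluation and integrality follow from Section 2.1. A $(k,l)$-source meets every set on which $k-\varrho$ or $l-\delta$ is positive, which gives (i).

Suppose that $R$ satisfies the hypothesis of (ii). Theorem 2.2 with $d=k$ shows that $\varrho(X)\ge(1-\alpha)k$ for every nonempty $X\subseteq U^--R$. Likewise $\delta(X)\ge(1-\alpha)l$ for every nonempty $X\subseteq U^+-R$. By (D1), $R$ therefore meets every set that is minimal deficient for the reduced demands. •

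Let $\mathrm{opt}_i$ be the minimum cost of a spanning subset of $W_i$. Property (i) and disjointness give
$$\sum_i\mathrm{opt}_i\le\mathrm{opt}. \tag{3}$$
For $\alpha=0$, property (ii) then shows that the union of cheapest spanning sets is a cheapest $(k,l)$-source.

## 4 Computing an approximate solution

It remains to treat one block. The next lemma adapts Wolsey's greedy analysis [24] and the partial enumeration of Khuller, Moss and Naor [17] and Sviridenko [23].

**Lemma 4.1.** *Let $r$ be a polymatroid function on $W$ of rank $d>0$, and let $O$ be a cheapest spanning set. With polynomially many evaluations of $r$ one can find:*

*(a) for any $0<\alpha\le1/e$, a set $R$ with $r(R)\ge(1-\alpha)d$ and $w(R)\le\ln(1/\alpha)\,w(O)$;*

*(b) if $r$ is integer-valued, a spanning set of cost at most $H(d)\,w(O)$.*

*Proof.* Write $\gamma(R):=d-r(R)$. For $S,C\subseteq W$, define the run $G(S,C)$ as follows. Start with $R=S$. While $\gamma(R)>\alpha d$, add a node $v\in C$ that has positive gain $r(R+v)-r(R)$ and minimizes the ratio of cost to gain. The run fails if there is no such node.

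Suppose that $S\subseteq O\subseteq S\cup C$. By submodularity, the gains of the nodes of $O-R$ sum to at least $\gamma(R)$. Hence the run does not fail. Moreover, a step that lowers the gap from $\gamma$ to $\gamma'$ costs at most
$$w(O-S)\,\frac{\gamma-\gamma'}{\gamma}. \tag{4}$$
For $\gamma'>0$ this is at most $w(O-S)\ln(\gamma/\gamma')$. Thus every set $R$ of the run with $\gamma(R)>0$ satisfies
$$w(R-S)\le w(O-S)\ln\frac{\gamma(S)}{\gamma(R)}. \tag{5}$$

For (b), run $G(\emptyset,W)$ with $\alpha=0$. The gaps are integers, and $(\gamma-\gamma')/\gamma\le H(\gamma)-H(\gamma')$. Summing (4) gives the bound.

For (a), put $\beta:=\ln(1/\alpha)\ge1$. In each of two cases we perform several runs and return the cheapest successful result.

*Case 1: $\alpha\le1/8$, so that $\beta>2$.* For every $a\in W$, run $G(\{a\},\{v:w(v)\le w(a)\})$. Consider the run in which $a$ is a most expensive node of $O$. By (5), the steps before the last cost at most $\beta\,w(O-a)$ in total. The last step, if there is one, costs at most $w(a)$. The result therefore costs at most
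$$2w(a)+\beta\,w(O-a)\le\beta\,w(O).$$

*Case 2: $\alpha>1/8$.* Put $s:=\lceil1/\alpha\rceil\le8$. For every $S$ with $|S|\le s$, run $G(S,C_S)$, where
$$C_S:=\{v\in W:\ r(S+v)-r(S)\le r(S)/s\}.$$
If $|O|\le s$, the run with $S=O$ suffices. Otherwise order $O$ by repeatedly choosing a node of largest gain, and let $S$ consist of the first $s$ nodes. The gain over $S$ of any node of $O-S$ is at most each of the first $s$ gains, whose sum is $r(S)$. Hence $O\subseteq S\cup C_S$.

If this run makes no step, its cost is at most $w(O)$. Otherwise the gap exceeds $\alpha d$ before the last step, and that step gains at most $r(S)/s\le\alpha\,r(S)$. The final set thus has
$$\gamma(R)>\alpha d-\alpha\,r(S)=\alpha\,\gamma(S)>0 .$$
By (5), $w(R)\le w(S)+\beta\,w(O-S)\le\beta\,w(O)$. •

*Proof of Theorem 1.3.* Apply Theorem 1.2, use Lemma 4.1(a) in every block, and take the union. Property (ii) gives the connectivity, and (3) gives the cost bound. •

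*Proof of Theorem 1.4(a).* Proceed in the same way with $\alpha=0$ and Lemma 4.1(b). •

### 4.1 The inverse problem

**Corollary 4.2.** *Suppose that the capacities are integers and that $\min_v w(v)\le B<w(V)$. Let $k^*$ be the largest $k\ge0$ for which a $(k,k)$-source of cost at most $B$ exists. One can find in polynomial time a $(k',k')$-source of cost at most $B$ with $k'\ge(1-1/e)k^*$. The same holds for $(k,0)$-sources.*

*Proof.* For an integer $k\ge1$, let $R_k$ be the output of Theorem 1.3 with $\alpha=1/e$. Let $R_0$ consist of a cheapest node. If $w(R_k)>B$, then the optimum for $k$ exceeds $B$, so $k^*<k$.

Perform a binary search that maintains integers $a<b$ with $w(R_a)\le B$ and $k^*<b$. Start with $a=0$ and with $b$ exceeding the total capacity, so that $V$ is the only source for demand $b$. At the end $b=a+1$. Since $k^*$ is an integer, $k^*\le a$, and $R_a$ is as required. •

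## 5 Computing a cheapest source

In this section the capacities and demands are integers. Lowering each capacity to at most $K$ does not change the deficient sets, so we do this first. We then apply Theorem 1.2 with $\alpha=0$ and look for a cheapest spanning set in each block.

*Proof of Theorem 1.4(b).* Each element of an inclusionwise minimal spanning set has positive gain over the other elements. By submodularity, it also has positive gain over any subset of them. The gains are integers, so the set has at most $K$ elements. It suffices to try all subsets of size at most $K$ in each block. •

To take $K$ out of the exponent of $n$, we represent the block by subspaces.

### 5.1 A linear representation of a block

By symmetry, let $W$ be a block of $p=k-\varrho$, and put $d:=P(W)\le K$. Regard an edge of capacity $c$ as $c$ parallel edges. The following matrix is an algebraic form of Edmonds' description of disjoint arborescences by matroid intersection.

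Fix a field $\mathbb F$. For $u\in W$ let $\chi_u\in\mathbb F^W$ be the unit vector of $u$, and put $\chi_u:=0$ for $u\notin W$. To each edge $f=uv$ with head $v\in W$ assign vectors $a_f,b_f$ of $k$ indeterminates each. Define
$$L:=\sum_{f=uv,\ v\in W}(\chi_v\otimes a_f)\,\big((\chi_v-\chi_u)\otimes b_f\big)^{\mathsf T}.$$
The rows and columns of $L$ are indexed by $W\times\{1,\dots,k\}$. Let $L_Z$ consist of the rows belonging to the nodes of $Z$.

**Lemma 5.1.** *For every $Z\subseteq W$, the rank of $L_Z$ is $k|Z|-P(Z)$. After substituting values for the indeterminates, it is at most this number.*

*Proof.* Let $X\subseteq W$ be nonempty. The rows of $L_X$ are combinations of the vectors $(\chi_v-\chi_u)\otimes b_f$, where $f=uv$ has its head in $X$. If $u\in X$ as well, this vector lies in
$$\mathrm{span}\{\chi_x-\chi_y:x,y\in X\}\otimes\mathbb F^k,$$
a space of dimension $k(|X|-1)$. There are $\varrho(X)$ other edges with head in $X$. Hence $\operatorname{rank}L_X\le k|X|-p(X)$. Sum this over an optimal subpartition of $Z$, counting $k$ for each uncovered node. This gives the upper bound, both with indeterminates and after any substitution.

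For the lower bound, Lemma 2.1 applied to $Z$ gives an integer vector $z\ge0$ with $z(Z)=P(Z)$ and $\varrho(X)+z(X)\ge k$ for all nonempty $X\subseteq Z$. Merge $V-Z$ into a new node $s$, and add $z(v)$ new edges from $s$ to each $v\in Z$. Every nonempty set avoiding $s$ is now entered by at least $k$ edges. By Edmonds' theorem [9], there are $k$ edge-disjoint spanning arborescences $F_1,\dots,F_k$ rooted at $s$.

Set $a_f$ and $b_f$ equal to the $i$-th unit vector if $f$ is an original edge in $F_i$, and to zero for all other edges. Consider the square submatrix indexed by $Z\times\{1,\dots,k\}$. Order the pairs $(v,i)$ first by $i$ and then by the depth of $v$ in $F_i$. The submatrix is then triangular. Its diagonal entry at $(v,i)$ is $1$ unless $F_i$ enters $v$ by a new edge, which happens for at most $z(Z)$ pairs. Its rank is therefore at least $k|Z|-P(Z)$. •

Now let $\mathbb F$ be a finite field and substitute independent uniformly random values. Compute a matrix $Y$ whose rows form a basis of the left kernel of $L$. Stop with failure unless $Y$ has exactly $d$ rows. For $v\in W$, let $A_v\subseteq\mathbb F^d$ be the span of the $k$ columns of $Y$ belonging to $v$. Say that $R\subseteq W$ **generates** if $\sum_{v\in R}A_v=\mathbb F^d$.

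**Lemma 5.2.** *Every generating set is spanning. For a fixed spanning set $O$, with probability at least $1-4kn/|\mathbb F|$ there is no failure and $O$ generates.*

*Proof.* A set $R$ generates exactly when no nonzero vector of the left kernel vanishes on all coordinates of $R$. This is equivalent to the independence of the rows of $L_{W-R}$. By Lemma 5.1, independence implies $P(W-R)=0$, so $R$ is spanning.

By the same lemma, before substitution $L$ has a nonzero minor of order $k|W|-d$, and $L_{W-O}$ has a nonzero minor of order $k|W-O|$. Each is a polynomial of degree at most $2kn$. The Schwartz–Zippel lemma bounds the probability that one of them vanishes. •

### 5.2 Computing a cheapest generating set

We work in the exterior algebra $\Lambda$ of $\mathbb F^d$, which has dimension $2^d$. Recall that $d$ vectors span $\mathbb F^d$ exactly when their wedge product is nonzero. Write $W=\{v_1,\dots,v_h\}$ and fix a basis $B_v$ of each $A_v$.

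The first algorithm below is the method of representative families, which goes back to Lovász [20]; see [12] for the weighted form. The second follows the exterior sieves of [5, 10].

*Proof of Theorem 1.4(c).* **Arbitrary costs.** A *state of stage $i$* is a pair $(R,\omega)$ with $R\subseteq\{v_1,\dots,v_i\}$ and $\omega=\bigwedge_{v\in R}\eta_v$. Here $\eta_v$ is the wedge product of a subset of $B_v$, and all products are taken in a fixed order. A set $R$ generates exactly when it has a state whose $\omega$ is nonzero of degree $d$.

We maintain a list $\mathcal L_i$ of at most $2^d$ states of stage $i$ with the following property.

$(*)$ For every state $(R,\omega)$ of stage $i$, the element $\omega$ is a linear combination of elements $\omega'$ with $(R',\omega')\in\mathcal L_i$ and $w(R')\le w(R)$.

Start with $\mathcal L_0=\{(\emptyset,1)\}$. The candidates for $\mathcal L_i$ are the members $(R,\omega)$ of $\mathcal L_{i-1}$ and all their extensions $(R+v_i,\omega\wedge\eta_{v_i})$. Scan them in order of non-decreasing cost. Keep a candidate if its second component is not in the span of those already kept. Since $\omega\mapsto\omega\wedge\eta$ is linear, $(*)$ is preserved. Each stage takes $2^{O(d)}n^{O(1)}$ operations.

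All second components are homogeneous. By $(*)$, a cheapest member of $\mathcal L_h$ with a nonzero second component of degree $d$ gives a cheapest generating set.

**Integer costs at most $M$.** With new indeterminates $x$, $y_v$ and $y_{v,b}$, form the ordered product
$$\Omega:=\bigwedge_{v\in W}\Big(1+y_v\,x^{w(v)}\bigwedge_{b\in B_v}(1+y_{v,b}\,b)\Big).$$
Its coefficient in exterior degree $d$ is
$$\sum_{R\subseteq W}\ \sum_J\ \det(J)\,x^{w(R)}\prod_{v\in R}y_v\prod_{(v,b)\in J}y_{v,b}.$$
Here $J$ ranges over the $d$-element sets of pairs $(v,b)$ with $v\in R$ and $b\in B_v$, and $\det(J)$ is the determinant of their vectors. Distinct pairs $(R,J)$ give distinct monomials in the $y$'s. Hence the least exponent of $x$ that occurs is the minimum cost of a generating set.

Substitute random field elements for the $y$'s. The least exponent is preserved with probability at least $1-(n+K)/|\mathbb F|$. Multiplication by one factor $1+yb$ takes $O(d\,2^d)$ additions and scalar multiplications of polynomials in $x$ of degree at most $nM$. Thus $\Omega$ is evaluated in time $2^d(nKM)^{O(1)}$.

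To recover a set, consider the nodes in turn, and delete a node whenever this leaves the minimum unchanged. Use fresh random values for every test. If all tests are correct, the remaining nodes form a cheapest generating set.

In both algorithms, by Lemma 5.2, the set found is a cheapest spanning set provided that a fixed cheapest spanning set generates. Over all blocks there are $O(n)$ bad events, each of probability $O(nK/|\mathbb F|)$. A prime field of order $\Theta(n^2K)$, with a large enough constant, makes their total probability at most $1/2$. •

Feasibility can be checked by flow computations. Repeating the algorithm and keeping the cheapest feasible output therefore reduces the error probability exponentially.

## 6 Lower bounds and conclusions

### 6.1 Set cover as a special case

Dinur and Steurer [8] proved that, for every $\varepsilon>0$, it is NP-hard to approximate set cover on $N$ elements within $(1-\varepsilon)\ln N$. The Set Cover Conjecture [7], which we take to include randomized algorithms, implies that set cover has no algorithm with running time $(2-\varepsilon)^N$ times a polynomial. We transfer both statements by a standard kind of reduction (compare [16, 21]). The iteration in part (c) is Feige's argument [11].

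**Theorem 6.1.** *Fix $\varepsilon>0$. The following hold already for unit capacities with parallel edges and polynomially bounded integer costs, both for $l=0$ and for $l=k$.*

*(a) It is NP-hard to approximate $\mathrm{opt}$ within $(1-\varepsilon)\ln K$.*

*(b) Under the Set Cover Conjecture, $\mathrm{opt}$ cannot be computed in time $(2-\varepsilon)^K$ times a polynomial.*

*(c) For fixed $\beta\ge1$ and $0<\alpha<e^{-\beta}$, it is NP-hard to find a $((1-\alpha)k,(1-\alpha)l)$-source of cost at most $\beta\cdot\mathrm{opt}$. It is also NP-hard to achieve the factor $1-1/e+\varepsilon$ in Corollary 4.2.*

*Proof.* Let $\mathcal S$ be a family of sets covering a ground set $E$, and put $k:=|E|$. The nodes are the members of $\mathcal S$, the elements of $E$, and two further nodes $c$ and $c'$. The edges are:

- one edge $Su$ for each $u\in S\in\mathcal S$;
- one edge $uc$ for each $u\in E$;
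- $k$ parallel edges from $c$ to each node of $\mathcal S\cup E$;
- $k$ parallel edges from each node other than $c'$ to $c'$.

The members of $\mathcal S$ cost $1$ and $c'$ costs $0$. The other nodes cost $(k+\lceil\beta\rceil)|\mathcal S|+1$, where $\beta=1$ in (a) and (b). This price excludes them from all solutions under discussion.

Let $R\subseteq\mathcal S+c'$. The maximum flow from $R$ to $c$ equals the number of elements covered by $R\cap\mathcal S$. Indeed, each covered element supplies a path. Conversely, the edges from covered elements to $c$ are the only edges leaving the set formed by $R+c'$ and the covered elements.

The node $c$ can pass up to $k$ units to any other node, and every other node can send $k$ units to $c'$. Consequently, for $l'\le k'\le k$, the set $R+c'$ is a $(k',l')$-source if and only if $R\cap\mathcal S$ covers at least $k'$ elements. Parts (a) and (b) follow, since $K=|E|$.

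An algorithm as in (c) would cover all but an $\alpha$ fraction of the elements with at most $\beta$ times the optimal number of sets. Apply it repeatedly to the uncovered elements. After at most $1+\ln|E|/\ln(1/\alpha)$ rounds none remains. The resulting approximation ratio is at most
$$\beta+\frac{\beta}{\ln(1/\alpha)}\ln|E|.$$
The coefficient of $\ln|E|$ is a constant smaller than $1$, so [8] applies. Finally, an improved algorithm for the inverse problem, run with the budgets $1,\dots,|\mathcal S|$, would provide such a covering step with $\beta=1$ and some $\alpha<1/e$. •

### 6.2 Two extensions

If the digraph is already well connected, only the missing connectivity matters.

**Corollary 6.2.** *Suppose that the capacities and demands are integers, and that $\varrho(X)\ge\lambda$ for all nonempty proper subsets $X$ of $V$, where $\lambda<K$ is a non-negative integer. Then Theorem 1.4 holds with $K-\lambda$ in place of $K$ in the approximation ratio and in the exponents, at the price of a factor polynomial in $n$ and $K$ in part (c).*

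*Proof.* Compute $U^-$ and $U^+$ for $\alpha=0$. For a node $u$, take the blocks on $U^--u$ and $U^+-u$. These blocks are proper subsets of $V$, so their ranks are at most $K-\lambda$. As in the proof of Theorem 1.2, a set containing $u$ is a $(k,l)$-source exactly when it is spanning in every block. The approximation ratio and the exponents obtained in Sections 4 and 5 depend only on the ranks. Solve the problem for each $u$ and keep the cheapest result. •

Solid sets were needed only to separate the two directions. For one direction, no graph is required.

**Corollary 6.3.** *Let $f$ be a non-negative integer-valued submodular function on $V$, given by a value oracle, and let $0\le B<w(V)$. The problem of maximizing*
$$\min\{f(X):\emptyset\ne X\subseteq V-R\}\quad\text{subject to}\quad w(R)\le B$$
*has a deterministic polynomial $(1-1/e)$-approximation.*

*Proof.* For $p=k-f$, step (B1) is a submodular function minimization and is therefore polynomial [22]. Apply Lemma 4.1(a) with $\alpha=1/e$ in each block. By Theorem 2.2, the union has value at least $(1-1/e)k$. It costs no more than any set of value at least $k$. Now search as in Corollary 4.2, starting from $R_0=\emptyset$ and $b=1+\max_v f(\{v\})$. •

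### 6.3 Conclusion

With uniform demands, minimum cost source location in an arbitrary digraph has the same approximation threshold and the same trade-off between cost and coverage as set cover on $\max\{k,l\}$ elements. For polynomially bounded integer costs it also matches the $2^K$ running time of that problem. We have not tried to optimize the polynomial factors. The algorithms of Theorem 1.4(c) are randomized, and we do not know whether time $2^{O(K)}n^{O(1)}$ can be achieved deterministically.

## References

[1] K. Arata, S. Iwata, K. Makino and S. Fujishige, Locating sources to meet flow demands in undirected networks, J. Algorithms 42 (2002) 54–68.

[2] M. Bárász, J. Becker and A. Frank, An algorithm for source location in directed graphs, Operations Research Letters 33 (2005) 221–230. Statement numbers refer to EGRES Technical Report TR-2004-06.

[3] J. Bar-Ilan, G. Kortsarz and D. Peleg, Generalized submodular cover problems and applications, Theoretical Computer Science 250 (2001) 179–200.

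[4] A. Bernáth and Gy. Pap, Blocking unions of arborescences, arXiv:1507.00868.

[5] C. Brand, H. Dell and T. Husfeldt, Extensor-coding, in: Proceedings of STOC 2018.

[6] C. Chekuri, T. Inamdar, K. Quanrud, K. Varadarajan and Z. Zhang, Algorithms for covering multiple submodular constraints and applications, J. Combinatorial Optimization 44 (2022).

[7] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh and M. Wahlström, On problems as hard as CNF-SAT, ACM Transactions on Algorithms 12 (2016).

[8] I. Dinur and D. Steurer, Analytical approach to parallel repetition, in: Proceedings of STOC 2014.

[9] J. Edmonds, Edge-disjoint branchings, in: Combinatorial Algorithms (ed. R. Rustin), 1973, pp. 91–96.

[10] E. Eiben, T. Koana and M. Wahlström, Determinantal sieving, in: Proceedings of SODA 2024.

[11] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998) 634–652.

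[12] F. V. Fomin, D. Lokshtanov, F. Panolan and S. Saurabh, Efficient computation of representative families with applications in parameterized and exact algorithms, J. ACM 63 (2016).

[13] A. Frank, Augmenting graphs to meet edge-connectivity requirements, SIAM J. Discrete Mathematics 5 (1992) 25–53.

[14] A. Frank and É. Tardos, Generalized polymatroids and submodular flows, Mathematical Programming 42 (1988) 489–563.

[15] J. van den Heuvel and M. Johnson, Transversals of subtree hypergraphs and the source location problem in digraphs, Networks 51 (2008).

[16] H. Ito, K. Makino, K. Arata, S. Honami, Y. Itatsu and S. Fujishige, Source location problem with flow requirements in directed networks, Optimization Methods and Software 18 (2003) 427–435.

[17] S. Khuller, A. Moss and J. Naor, The budgeted maximum coverage problem, Information Processing Letters 70 (1999) 39–45.

[18] G. Kortsarz and Z. Nutov, Approximating source location and star survivable network problems, arXiv:1210.4728.

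[19] A. Krause, H. B. McMahan, C. Guestrin and A. Gupta, Robust submodular observation selection, J. Machine Learning Research 9 (2008) 2761–2801.

[20] L. Lovász, Flats in matroids and geometric graphs, in: Combinatorial Surveys, Academic Press, 1977, pp. 45–86.

[21] M. Sakashita, K. Makino and S. Fujishige, Minimum cost source location problems with flow requirements, Algorithmica 50 (2008) 555–583.

[22] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.

[23] M. Sviridenko, A note on maximizing a submodular set function subject to a knapsack constraint, Operations Research Letters 32 (2004) 41–43.

[24] L. A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, Combinatorica 2 (1982) 385–393.
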